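# Convergence Under General Consumer Memory: Price Competition with Reference Effects and Logit Demand

Claude

*Autonomous unpublished manuscript*

This work asks whether the stability of price competition with reference effects depends on how consumers remember prices. We take the multinomial logit (MNL) oligopoly of Guo et al. (2025) and drop its assumption of exponential smoothing at a fixed rate. Each reference price need only stay, asymptotically, within the range of the product's own prices. For loss-neutral consumers, we prove that firms that best-respond to their current reference price and to any adaptive forecast of the competition converge to the unique stationary Nash equilibrium (SNE) under every such memory. The result has no slack. If firm $i$ divides its true price sensitivity by $\theta_i$, then prices converge in all markets and under all such memories if and only if $\theta_i\theta_j\le1$ for all $i\ne j$. Gradient learning is less robust. When consumers smooth prices at arbitrary time-varying and product-specific rates, conservative gradient ascent with small, uncoordinated step-sizes converges to an SNE under loss-neutrality or loss-aversion, provided that the step-sizes and smoothing rates have divergent sums. When consumers can return to older prices, gradient ascent can oscillate forever. The positive results rest on a global inequality that limits how much one firm can amplify the fluctuations of its rivals.

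*Key words*: consumer memory, price competition, reference effect, adaptive learning, multinomial logit model

## 1. Introduction

Consumers judge a price against a reference formed from earlier prices, but there is no agreed model of this memory. The literature uses exponential smoothing, running averages, recent minima and peak-end anchors. A firm rarely knows which of these describes its customers.

Guo et al. (2025) show that gradient learning stabilizes an MNL oligopoly whose consumers use exponential smoothing with a fixed parameter $\alpha$. Their proof first shows that vanishing step-sizes $\eta^t$ close the gap between price and reference price. They remark that the theory extends to a time-varying $\alpha$, and this first step does extend when $\eta^t=o(1-\alpha^t)$. It gives no information when consumers adapt as slowly as firms do, as with a running average, or when firms take large steps.

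In those regimes there is a reason to expect cycles. A high price helps the firm's rivals today. It also raises the firm's reference price, so a later discount hurts the rivals more. We therefore ask: *does the market converge whatever the consumers' memory, and if not, what must the memory satisfy?*

### 1.1. Contributions

1. *Best Response.* With loss-neutral consumers, adaptive best responses converge to the SNE whenever each reference price stays asymptotically within the range of the product's own prices (Theorem 1). The number of firms and the strength of the reference effect are unrestricted.

2. *A Sharp Threshold.* Suppose firms misjudge their price sensitivities by fixed factors. We determine exactly which factors preserve this guarantee across all markets (Theorems 1 and 2). Correctly informed firms lie on the boundary.

3. *Gradient Ascent.* Conservative gradient ascent converges under arbitrary smoothing rates and small step-sizes with divergent sums, for loss-neutral or loss-averse consumers (Theorem 3). The error decays geometrically when time is measured by the slowest firm or memory. The smoothing structure cannot be dropped (Theorem 4).

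4. *Managerial Insights.* A correctly informed firm that knows the current reference price of its loss-neutral customers needs no model of how that reference was formed. If two firms underestimate their price sensitivity, however slightly, the guarantee is lost in some markets.

### 1.2. Organization

Section 2 reviews related work and Section 3 gives the model. Section 4 states the central inequality. Sections 5 and 6 treat best response and gradient ascent, Section 7 covers further pricing rules, and Section 8 concludes. All proofs are in the appendices.

## 2. Related Literature

### 2.1. Modeling of Reference Effects

Briesch et al. (1997) support product-specific reference prices based on past prices, which we adopt. Monopoly pricing has been studied under peak-end anchoring (Nasiry and Popescu 2011), running averages (Agrawal and Tang 2024) and window minima (Baek et al. 2025). Agrawal and Tang show that replacing exponential smoothing by a running average changes a monopolist's optimal policy qualitatively.

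### 2.2. Price Competition with Reference Effects

Golrezaei et al. (2020) prove convergence of mirror descent in a linear duopoly. Guo et al. (2023) treat the logit duopoly. Their Section 4 also reports earlier work in which equilibrium and best-response policies converge under complete information.

The closest work is Guo et al. (2025), from which we take the model and the gradient algorithms. They obtain an $\widetilde{\mathcal O}(1/t)$ distance to the SNE under loss-neutrality, and an $\epsilon$-approximate SNE in $\mathcal O(1/\epsilon^2)$ periods under loss-aversion. These three papers use exponential smoothing. We know of no earlier convergence theorem for this game under general memory. Light and Wang (2026) study how price experiments lead competing firms to misjudge demand slopes, which motivates our factors $\theta_i$.

### 2.3. General Convergence Results for Games

Our notion of adaptive play follows Milgrom and Roberts (1990), whose theory covers logit competition without reference effects. Their argument needs strategic complementarity, which fails here because a rival's price and reference price act in opposite directions.

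Bounding a system through the long-run ranges of its parts is standard in asynchronous computation (Bertsekas and Tsitsiklis 1989) and small-gain theory (Angeli and Sontag 2003). Our rate argument is a version of the hole-filling device of Widman (1971). The new ingredient is Proposition 1, which makes these methods succeed in every MNL market.

## 3. Problem Formulation

### 3.1. MNL Demand Model with Reference Effects

There are $n\ge2$ firms. Prices and reference prices lie in $\mathcal P=[\underline p,\overline p]$ with $\underline p>0$. Product $i$ has utility

$$u_i(p,r)=a_i-b_ip+c_i^+\max\{r-p,0\}+c_i^-\min\{r-p,0\},$$

where $b_i>0$ and $0\le c_i^+\le c_i^-$. Put $\beta_i^\pm=b_i+c_i^\pm$. The market is *loss-neutral* if $c_i^+=c_i^-$ for all $i$, and we then drop the superscripts. We exclude gain-seeking, under which no SNE exists.

Write $u_i^t=u_i(p_i^t,r_i^t)$. The *rival aggregate* and the market share of firm $i$ are

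$$Y_i^t=1+\sum_{j\ne i}e^{u_j^t},\qquad d_i^t=\frac{e^{u_i^t}}{e^{u_i^t}+Y_i^t},$$

and its revenue is $p_i^td_i^t$. An SNE is a price vector that is a single-period Nash equilibrium when it is also the reference price vector. By Guo et al. (2025, Propositions 1 and 2), $\mathbf p$ is an SNE exactly when

$$\beta_i^+p_i\big(1-d_i(\mathbf p,\mathbf p)\big)\le1\le\beta_i^-p_i\big(1-d_i(\mathbf p,\mathbf p)\big)\quad\text{for all }i,\tag{1}$$

and a loss-neutral market has exactly one SNE.

In Sections 4 and 5, firm $i$ may use $\beta_i/\theta_i$ in place of $\beta_i$ in its first-order condition, where $\theta_i>0$. Elsewhere $\theta_i=1$. Throughout, the price range satisfies

$$\beta_i^-\underline p\le\theta_i,\qquad \beta_i^+\overline p\ge\theta_i\big(1+e^{a_i-b_i\overline p}\big).\tag{2}$$

For $\theta_i=1$, this is the range proposed in Section 4 of Guo et al. (2025). The letter $C$ denotes positive constants that depend only on the market parameters, $\theta$ and $\mathcal P$. Its value may change between lines.

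### 3.2. Consumer Memory

**Definition 1 (Tracking).** A sequence $z^t$ *tracks* a bounded sequence $w^t$ if

$$\liminf w^t\le\liminf z^t\le\limsup z^t\le\limsup w^t.$$

Memory is *admissible* if $r_i^t$ tracks $p_i^t$ for every $i$.

This class contains running averages, lags, and averages, minima and maxima over moving windows. It also contains all time-varying mixtures of these, even adversarial ones. It excludes anchors that are never forgotten, such as an all-time minimum.

**Definition 2 (Smoothing Memory).** Memory is *smoothing* if

$$r_i^{t+1}=\alpha_i^tr_i^t+(1-\alpha_i^t)p_i^t,\qquad\alpha_i^t\in[0,1],\qquad\sum_t(1-\alpha_i^t)=\infty.$$

The weights may depend on the history in any way. Smoothing memory is admissible, because the total weight on any initial segment of the history tends to zero.

## 4. Properties of Responses

Fix a firm, omit its index, and fix $c\in[c^+,c^-]$ and $\beta=b+c$. For $Y>0$, define $B(r,Y)$, $V(r,Y)$ and $P(Y)$ by

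$$\beta B=\theta\Big(1+\frac{e^{a-\beta B+cr}}Y\Big),\qquad V=a-\beta B+cr,\qquad\beta P=\theta\Big(1+\frac{e^{a-bP}}Y\Big).$$

Monotonicity gives unique solutions. For a loss-neutral firm with $\theta=1$, $B$ is the best response and $V$ is the resulting utility. The price $P(Y)$ is the fixed point of $B(\cdot,Y)$, and it strictly decreases in $Y$ and in $c$. The utility $V$ is the unique solution of

$$V+\theta(1+e^V/Y)=a+cr.\tag{3}$$

With $\kappa=\theta e^V/Y$ and $m=\kappa/(1+\kappa)$, differentiation gives

$$\beta\,dB=m(c\,dr-d\log Y),\qquad dV=(1-m)c\,dr+m\,d\log Y.\tag{4}$$

Suppose the rival aggregate fluctuates in $\mathcal Y=[Y^L,Y^H]$. Define the *price band* and the *utility band*

$$I(\mathcal Y)=\big[P(Y^H),\,P(Y^L)\big],\qquad J(\mathcal Y)=\big[V(P(Y^H),Y^L),\ V(P(Y^L),Y^H)\big].$$

The top of $J$ arises when the firm builds a high reference price under weak competition and then discounts under strong competition. We write $I^c,J^c$ when $c$ matters, and $P^\pm$ for $P$ at $c=c^\pm$.

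**Proposition 1 (Amplification Inequality).** *Let $[u^L,u^H]\subseteq J(\mathcal Y)$, and put*

$$x=u^H-u^L,\qquad y=\log\frac{Y^H}{Y^L},\qquad g=\theta\sqrt{\frac{e^{u^H+u^L}}{Y^HY^L}}.$$

*Then $\psi(x)\le g\,\psi(y)$, where $\psi(x)=x\sinh(x/2)$.*

For narrow bands and $\theta=1$, Eq. (4) shows that $x/y$ is at most about twice the firm's market share. This bound is approached as $b/c\to0$. A firm with more than half the market can therefore amplify fluctuations, while a round trip through two firms multiplies them by at most $4d_1d_2<1$.

That product can be arbitrarily close to one, so nonlinear terms could decide the outcome. Proposition 1 controls fluctuations of every size. It has the same function $\psi$ on both sides, which lets us chain it across firms.

**Proposition 2 (No Self-sustaining Fluctuation).** *Assume $\theta_i\theta_j\le1$ for all $i\ne j$. Take intervals $[u_i^L,u_i^H]\subseteq u_i(\mathcal P^2)$, and set*

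$$\mathcal Y_i=\Big[1+\sum_{j\ne i}e^{u_j^L},\ 1+\sum_{j\ne i}e^{u_j^H}\Big].\tag{5}$$

*Suppose that each interval either is a point or lies within distance $\Delta\ge0$ of $J_i^{c_i}(\mathcal Y_i)$ for some $c_i\in[c_i^+,c_i^-]$. Then every interval $[u_i^L,u_i^H]$ and every band $I_i^c(\mathcal Y_i)$ has length at most $C\Delta$.*

Both propositions are proved in Appendix A.

## 5. Admissible Memory: Best Response

In this section the market is loss-neutral. Firms play *adaptive best responses* if

$$p_i^t=B_i(r_i^t,\widehat Y_i^t)+o(1),\tag{6}$$

where each forecast $\widehat Y_i^t\ge1$ tracks $Y_i^t$. Condition (2) ensures that $B_i\in\mathcal P$. The choice $\widehat Y_i^t=Y_i^t$ gives the single-period equilibrium policy, and $\widehat Y_i^t=Y_i^{t-1}$ gives best response to the last period. Averaged and delayed observations are also allowed.

**Theorem 1 (Convergence Under Every Admissible Memory).** *In a loss-neutral market with $\theta_i\theta_j\le1$ for all $i\ne j$, suppose memory is admissible and firms play adaptive best responses. Then $\mathbf p^t$ and $\mathbf r^t$ converge to the unique solution $\mathbf p^\star$ of*

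$$\beta_ip_i\big(1-d_i(\mathbf p,\mathbf p)\big)=\theta_i\quad\text{for all }i.\tag{7}$$

*When every $\theta_i=1$, this is the SNE.*

*Suppose further that (6) has no error term. Suppose also that, for some integer $\tau\ge1$ and all $t\ge\tau$, $r_i^t$ and $\widehat Y_i^t$ lie between the minimum and maximum of $p_i$ and $Y_i$, respectively, over periods $t-\tau,\dots,t$. Then*

$$\|\mathbf p^t-\mathbf p^\star\|+\|\mathbf r^t-\mathbf p^\star\|\le Ce^{-t/(C\tau)}.$$

The proof, in Appendix B, places the limit points of each firm's price and utility in its bands and applies Proposition 2. The condition on $\theta$ is also necessary for such a guarantee.

**Theorem 2 (Sharpness).** *Suppose $\theta_i\theta_j>1$ for some $i\ne j$. Then there are a loss-neutral $n$-firm market and an admissible memory for which the prices $p_k^t=B_k(r_k^t,Y_k^{t-1})$, $k=1,\dots,n$, do not converge. The reference prices are periodic. After an initial segment, each lies between the product's lowest and highest prices in a window of fixed length.*

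The construction, in Appendix C, has two firms that serve almost the whole market and face strong reference effects. In particular, a common misjudgment $\theta$ is safe in every market exactly when $\theta\le1$.

**Remark 1.** Theorem 1 cannot hold under loss-aversion. There are then many SNEs, and the equilibrium policy with $\mathbf r^t=\mathbf p^{t-2}$ can alternate between two of them.

## 6. Smoothing Memory: Gradient Ascent

Following Guo et al. (2025), a firm uses its price and market share to compute

$$D_i^\pm(p,r,Y)=\frac1p-\frac{\beta_i^\pm\,Y}{Y+e^{u_i(p,r)}}.$$

Let $\widehat D_i$ be the point of $[D_i^-,D_i^+]$ closest to zero, and consider

$$p_i^{t+1}=\operatorname{Proj}_{\mathcal P}\big(p_i^t+\eta_i^t\widehat D_i(p_i^t,r_i^t,Y_i^t)\big).\tag{8}$$

Under loss-neutrality, this is their online projected gradient ascent (OPGA). Under loss-aversion, it is their conservative variant (C-OPGA) with threshold zero and the smallest permitted move. Put

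$$L_i=\frac1{\underline p^2}+\frac{(\beta_i^-)^2}4,\qquad\bar\eta_i=\frac{b_i}{\beta_i^-L_i}.$$

Divide time into consecutive *rounds*. A round ends as soon as, for every $i$, both $\sum\eta_i^t$ and $\sum(1-\alpha_i^t)$ over that round are at least one. Let $K(t)$ be the number of rounds completed before period $t$.

**Theorem 3 (Convergence Under Every Smoothing Memory).** *In a loss-neutral or loss-averse market with smoothing memory, suppose firms use (8) with $0\le\eta_i^t\le\bar\eta_i$ and $\sum_t\eta_i^t=\infty$. Then there is an SNE $\mathbf p^\infty$ such that*

$$\|\mathbf p^t-\mathbf p^\infty\|+\|\mathbf r^t-\mathbf p^\infty\|\le Ce^{-K(t)/C}\quad\text{for all }t.$$

*The constant does not depend on the initial state, the step-sizes or the memory weights.*

The proof, in Appendix D, considers the range of all future prices and utilities. If this range barely shrinks over two rounds, it nearly satisfies the hypothesis of Proposition 2, so it must already be small.

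No relation between the speeds of firms and consumers is needed. Vanishing step-sizes are covered from the time they fall below $\bar\eta_i$. For a running average with $\eta_i^t=\bar\eta_i/\sqrt{t+1}$, the count $K(t)$ has order $\log t$, and the error decays polynomially. When rounds have bounded length, accuracy $\epsilon$ takes $\mathcal O(\log(1/\epsilon))$ periods. This improves the orders recalled in Section 2.2, although we do not make the constants explicit.

Unlike best response, gradient ascent can fail under admissible memory.

**Theorem 4 (Recall Can Destabilize OPGA).** *For every ratio $\varrho>1$, there is a loss-neutral duopoly with $c_i/b_i=\varrho$ that has the following property. For every initial price vector and every common step-size sequence with $\eta^t\to0$ and $\sum_t\eta^t=\infty$, some admissible memory prevents the OPGA prices from converging.*

Under smoothing memory, the reference price moves toward the posted price, so only the firm can open a gap between them. Recall lets the reference price jump away while a slowly adjusting firm holds its price. Appendix E turns this into a recurring cycle.

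## 7. Extensions

Convergence under smoothing memory does not require the exact form (8). Call a move from $p$ to $p'\in\mathcal P$ at $(r,Y)$ *$\delta$-cautious* if

$$p'>p\ \Rightarrow\ p'-p\le\bar\eta D^-(p,r,Y)+\delta,\qquad p'<p\ \Rightarrow\ p-p'\le-\bar\eta D^+(p,r,Y)+\delta.$$

The moves in Theorem 3 are $0$-cautious.

**Theorem 5 (General Pricing Rules).** *In a loss-neutral or loss-averse market with smoothing memory, suppose every move in period $t$ is $\delta^t$-cautious, where $0\le\delta^t\to0$. Then $\mathbf p^t$ and $\mathbf r^t$ converge to a common point.*

This covers general C-OPGA. That algorithm pauses when $D_i^+>-\epsilon$ and $D_i^-<\epsilon$, and otherwise takes a projected step along any convex combination of $D_i^\pm$. With vanishing step-sizes of divergent sum, it converges to a point at which every $[D_i^-,D_i^+]$ is within $\epsilon$ of zero. Appendix F proves both statements.

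## 8. Conclusion

The stability of logit price competition does not rest on exponential smoothing at a fixed rate. With loss-neutral consumers and correctly informed firms, best response converges under every admissible memory. Gradient ascent converges under every smoothing memory, but not under every admissible one.

Two questions remain open. Our threshold on $\theta$ is sharp for best response, and we have not determined the threshold for gradient ascent. We also do not know whether OPGA with common step-sizes converges under every admissible memory when $c_i\le b_i$.

## Appendix A. Proofs of Propositions

### A.1. Proof of Proposition 1

If $y=0$, then $J$ is a point and $x=0$. We may therefore assume $x,y>0$.

**Step 1: Eliminating the parameters.** Let $h=P(Y^L)$, $l=P(Y^H)$ and $\phi(w)=w+\log w$. Put

$$A=\beta h-\theta=\frac{\theta e^{a-bh}}{Y^L},\quad A'=\beta l-\theta=\frac{\theta e^{a-bl}}{Y^H},\quad\kappa^H=\frac{\theta e^{u^H}}{Y^H},\quad\kappa^L=\frac{\theta e^{u^L}}{Y^L}.$$

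By (3), the bound $u^H\le V(h,Y^H)$ reads $u^H+\kappa^H\le a-bh+A$. This is $\phi(\kappa^H)+y\le\phi(A)$. Likewise, $u^L\ge V(l,Y^L)$ reads $\phi(\kappa^L)-y\ge\phi(A')$. Since $h\ge l$, we have $A\le A'e^y$.

Set $s=y/2$, $v=x/2$ and $z=A'e^s/g$. Then $\kappa^H=ge^{v-s}$ and $\kappa^L=ge^{s-v}$, so

$$\phi(ge^{v-s})+2s\le\phi(gze^s),\qquad\phi(ge^{s-v})-2s\ge\phi(gze^{-s}).$$

As $\phi$ is increasing, $e^{v-s}<ze^s$ and $e^{s-v}>ze^{-s}$. Hence $v<2s$. Expanding $\phi$ gives

$$g(ze^s-e^{v-s})\ge v-\log z,\qquad g(e^{s-v}-ze^{-s})\ge v+\log z.$$

Add these inequalities, first with weights $(1,1)$ and then with weights $(e^{-s},e^s)$:

$$z\sinh s\ge v/g+\sinh(v-s),\tag{A.1}$$

$$g\sinh(2s-v)\ge v\cosh s+\sinh s\,\log z.\tag{A.2}$$

**Step 2: An auxiliary function.** Let $S(w)=\sinh(w)/w$, with $S(0)=1$, and let $\Lambda=\log S$. For $w>0$,

$$\Lambda'=\coth w-\frac1w>0,\qquad\Lambda''=\frac1{w^2}-\frac1{\sinh^2w}>0,\qquad\Lambda'''=\frac{2\cosh w}{\sinh^3w}-\frac2{w^3}\le0.$$

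The last sign is Lazarević's classical inequality. It holds because $\sinh w\,(\cosh w)^{-1/3}$ has derivative $\frac23\cosh^{2/3}w+\frac13\cosh^{-4/3}w$, which is at least one by the inequality of arithmetic and geometric means.

Put $Q=S(v-s)S(v)/S(s)$. If $v\ge s$, then $Q\ge1$. If $v<s$, convexity and $\Lambda(0)=0$ give $\Lambda(v)+\Lambda(s-v)\le\Lambda(s)$, so $Q\le1$. In both cases $(v-s)Q\ge v-s$.

**Step 3: Conclusion.** Suppose that $g<\psi(x)/\psi(y)=v\sinh v/(s\sinh s)$. Then (A.1) gives

$$zS(v)\ge\frac sv+\Big(\frac vs-1\Big)Q\ge\frac sv+\frac vs-1\ge1,$$

so $\log z\ge-\Lambda(v)$. Also,

$$0<\sinh v\,\sinh(2s-v)=\sinh^2s-\sinh^2(v-s)\le\sinh^2s.$$

Dividing (A.2) by $\sinh s$ therefore gives $v/s\ge v\coth s-\Lambda(v)$, that is, $\Lambda(v)\ge v\Lambda'(s)$. But $\Lambda'$ is concave and strictly increasing, and $v/2<s$. Hence

$$\Lambda(v)=\int_0^v\Lambda'(w)\,dw\le v\Lambda'(v/2)<v\Lambda'(s),$$

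a contradiction. ∎

### A.2. Proof of Proposition 2

For $\zeta\in[0,1]$, write $\mathcal Y^\zeta=[e^{-\zeta}Y^L,e^\zeta Y^H]$. The functions $P$ and $V$ are smooth, with $\partial_YP<0$, $\partial_YV>0$ and $\partial_rV\ge0$. Their arguments, including $c$, range over compact sets. This gives a fact that we also use later.

**(W)** As $\zeta$ increases in $[0,1]$, each endpoint of $I(\mathcal Y^\zeta)$ and $J(\mathcal Y^\zeta)$ moves outward at a speed between $1/C$ and $C$.

All lengths are bounded, so we may assume that $\Delta$ is small. By (W), with $\zeta=C\Delta\le1$, each nondegenerate interval $[u_i^L,u_i^H]$ lies in $J_i^{c_i}(\mathcal Y_i^\zeta)$. Define $x_i,y_i,g_i$ as in Proposition 1, using $\mathcal Y_i$. Widening $\mathcal Y_i$ does not change $g_i$, so

$$\psi(x_i)\le g_i\,\psi(y_i+2\zeta)\quad\text{for every }i.$$

By (5), $y_i\le\max_{j\ne i}x_j$. Label the firms so that $x_1\ge x_2\ge\cdots$. Then $y_1\le x_2$ and $y_2\le x_1$. Let $M$ bound every $e^{u_i}$ on $\mathcal P^2$. At both endpoints, $Y_1\ge1+e^{u_2}$ and $Y_2\ge1+e^{u_1}$. Thus

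$$\sqrt{g_1g_2}\le\sqrt{\theta_1\theta_2}\,\frac M{1+M}\le\frac M{1+M}.$$

The function $\omega(x)=\sqrt{\psi(x)}=x\sqrt{S(x/2)/2}$ is increasing, is Lipschitz on bounded sets, and is at least $x/\sqrt2$. Since the $g_i$ are bounded,

$$\omega(x_1)\le\sqrt{g_1}\,\omega(x_2)+C\zeta\le\frac M{1+M}\,\omega(x_1)+C\zeta.$$

Hence $x_1\le C\Delta$, and so every $y_i\le C\Delta$. Finally, $P$ is Lipschitz in $\log Y$, which bounds the price bands. ∎

## Appendix B. Proof of Theorem 1

Let $u_i^L$ and $u_i^H$ be the lower and upper limits of $u_i^t$, and define $\mathcal Y_i$ by (5). All limit points of $Y_i^t$, and hence of $\widehat Y_i^t$, lie in $\mathcal Y_i$.

Fix a firm and let $h=\limsup p^t$. Admissibility, (4) and (6) give $h\le B(h,Y^L)$. Since $0\le\partial_rB\le c/\beta<1$, it follows that $h\le P(Y^L)$. Similarly, $\liminf p^t\ge P(Y^H)$. So all limit points of $p^t$ and $r^t$ lie in $I(\mathcal Y)$. Because $u^t=V(r^t,\widehat Y^t)+o(1)$, all limit points of $u^t$ lie in $J(\mathcal Y)$.

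Proposition 2 with $\Delta=0$ shows that each $\mathcal Y_i$ and each price band is a point. Thus $p_i^t$ and $r_i^t$ converge to $P_i(\lim Y_i^t)$, which is (7). If (7) had two solutions, the path alternating between them, with $\mathbf r^t=\mathbf p^t$ and $\widehat Y_i^t=Y_i^t$, would contradict this convergence.

For the rate, fix $T$. Let $[l_i,h_i]$ and $[u_i^L,u_i^H]$ now be the smallest closed intervals containing $p_i^t$ and $u_i^t$ for all $t\ge T$. Let $\Omega(T)$ be the sum of their lengths over all firms, and put $\Delta=\Omega(T)-\Omega(T+\tau)$. Each endpoint moves by at most $\Delta$ when $T$ is replaced by $T+\tau$.

For $t\ge T+\tau$, we have $r^t\in[l,h]$ and $\widehat Y^t\in\mathcal Y$. Therefore

$$h-\Delta\le B(h,Y^L),\qquad u^H-\Delta\le V(h,Y^H).$$

The first inequality gives $h\le P(Y^L)+\beta\Delta/b$. The second then gives $u^H\le\max J(\mathcal Y)+C\Delta$. The lower endpoints are handled in the same way.

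Proposition 2 yields $\Omega(T)\le C\Delta$, that is, $\Omega(T+\tau)\le(1-1/C)\,\Omega(T)$. Iterating proves the bound for prices. The window condition transfers it to reference prices. ∎

## Appendix C. Proof of Theorem 2

Assume $\theta_1\theta_2>1$. Take $b_i=1-\gamma$ and $c_i=\gamma$ with $\gamma\in(0,1)$, so that $\beta_i=1$. Given positive shares $d_0,d_1,\dots,d_n$ with sum one, set

$$p_i^\star=\frac{\theta_i}{1-d_i},\qquad a_i=b_ip_i^\star+\log\frac{d_i}{d_0}.$$

Then $\mathbf p^\star$ solves (7) with these shares. At this point, $m_i=\kappa_i/(1+\kappa_i)$ with $\kappa_i=\theta_id_i/(1-d_i)$. Choose $\mathcal P$ to satisfy (2) and to contain every $p_i^\star$ in its interior.

If $\mathbf r$ is held fixed, the utilities follow $u_i^t=V_i(r_i,Y_i^{t-1})$. By (4), this map is a sup-norm contraction on the compact utility range. Its fixed point depends smoothly on $\mathbf r$. Denote its rival aggregates by $Y_i(\mathbf r)$.

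Let $\dot u_i$ and $\dot y_i$ be the derivatives of the fixed-point utility and of $\log Y_i(\mathbf r)$ at $\mathbf r=\mathbf p^\star$, in the direction $\mathbf e=(1,1,0,\dots,0)$. They solve

$$\dot u_i=m_i\dot y_i+\gamma(1-m_i)e_i,\qquad\dot y_i=\sum_{j\ne i}\frac{d_j}{1-d_i}\,\dot u_j.$$

Since $\theta_1\theta_2>1$, there are $d_1^0,d_2^0$ with sum one and $d_i^0>1/(1+\theta_i)$. At these shares, $m_1,m_2>1/2$. In the limit $\gamma=1$ and $(d_1,d_2)=(d_1^0,d_2^0)$, the linear system is nonsingular. Its solution has $\dot u_1=\dot u_2=1$ and $\dot y_i=1$ for every $i$. By continuity, we can fix $\gamma<1$ and positive shares such that

$$\dot y_i>0\ \text{ for all }i,\qquad m_i(\gamma+\dot y_i)>1\ \text{ for }i=1,2.$$

Put $\mathbf r^\pm=\mathbf p^\star\pm\varepsilon\mathbf e$. By (4),

$$B_i\big(r_i^\pm,Y_i(\mathbf r^\mp)\big)=p_i^\star\pm\varepsilon m_i(\gamma e_i+\dot y_i)+\mathcal O(\varepsilon^2).$$

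For small $\varepsilon>0$ and every $i$, the upper sign gives a price strictly above $r_i^+$, and the lower sign gives a price strictly below $r_i^-$.

Now alternate $\mathbf r^+$ and $\mathbf r^-$ in blocks of $k$ periods. For large $k$, the contraction brings the aggregates at the end of each block uniformly close to $Y_i(\mathbf r^\pm)$. The first price of the next block then satisfies the corresponding strict inequality. So after the first block, every $2k$ consecutive periods contain a price above $r_i^+$ and a price below $r_i^-$. The memory is admissible, and the prices of firms 1 and 2 do not converge. ∎

## Appendix D. Proof of Theorem 3

We use Lemmas 1 and 2 of Appendix G. Let $T_0<T_1<T_2$ be consecutive starting times of rounds.

Let $[l_i,h_i]$ be the smallest closed interval containing both $p_i^t$ and $r_i^t$ for all $t\ge T_0$. Define $[u_i^L,u_i^H]$ likewise for $u_i^t$, and define $\mathcal Y_i$ by (5). Let $\Omega(T_0)$ be the total length of the price and utility intervals, and put $\Delta=\Omega(T_0)-\Omega(T_2)$. Each endpoint moves by at most $\Delta$ when $T_0$ is replaced by $T_2$.

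We show that $\Omega(T_0)\le C\Delta$. As $\Omega$ is bounded, we may assume that $\Delta$ is small. Fix a firm.

**Step 1: Outer bounds.** We claim that

$$h\le P^+(Y^L)+C\Delta,\qquad l\ge P^-(Y^H)-C\Delta.\tag{D.1}$$

Suppose $\mu=h-P^+(Y^L)>0$. By Lemma 1, $\widehat D(h,h,Y^L)\le-\mu/\overline p^2$. Hence, for $t\ge T_0$,

$$\widehat D(p^t,r^t,Y^t)\le-\mu/\overline p^2+L(h-p^t).$$

The projection is inactive, so

$$h-p^{t+1}\ge(1-\eta^tL)(h-p^t)+\eta^t\mu/\overline p^2.$$

It follows that $h-p^t\ge(1-e^{-L})\mu/(L\overline p^2)$ for all $t\ge T_1$. For $t\ge T_2$, the gap $h-r^t$ is at least $1-e^{-1}$ times this bound. Thus $\Delta\ge\mu/C$. The bound on $l$ is symmetric.

**Step 2: A single price band.** We claim that $[l,h]$ lies within $C\Delta$ of $I^c(\mathcal Y)$ for some $c\in[c^+,c^-]$.

Let $h'$ and $l'$ be the supremum and infimum of $p^t$ alone over $t\ge T_0$. For $t\ge T_1$, smoothing gives $r^t\le h'+e^{-1}(h-h')$. Hence $h-h'\le2\Delta$, and likewise $l'-l\le2\Delta$. At least one of the following cases applies.

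- If $h'>p^{T_0}$, then some upward moves end arbitrarily close to $h'$. Lemma 1(a,d) gives $D^-(h',h,Y^L)\ge0$, so $D^-(h,h,Y^L)\ge-2L\Delta$. By Lemma 1(c), $h\le P^-(Y^L)+C\Delta$. With (D.1), the claim holds for $c=c^-$.
- If $l'<p^{T_0}$, the symmetric argument gives $l\ge P^+(Y^H)-C\Delta$. The claim holds for $c=c^+$.
- If the price is constant, then $h-l\le4\Delta$. By continuity in $c$, the bands $I^c(\mathcal Y)$ cover $[P^-(Y^H),P^+(Y^L)]$. The claim follows from (D.1).

**Step 3: The utility band.** By (W), $[l,h]\subseteq I^c(\mathcal Y^\zeta)$ for some $\zeta\le C\Delta$. Write $J^c(\mathcal Y^\zeta)=[V^L,V^H]$. Lemma 2 with $\delta=0$ gives, for all $t\ge T_1$,

$$u^t-V^H\le e^{-1}\max\{u^H-V^H,0\}.$$

Since $\sup_{t\ge T_2}u^t\ge u^H-\Delta$, we get $u^H\le V^H+2\Delta$. Likewise $u^L\ge V^L-2\Delta$. By (W), $[u^L,u^H]$ lies within $C\Delta$ of $J^c(\mathcal Y)$.

**Step 4: Contraction.** Proposition 2 and Step 2 give $\Omega(T_0)\le C\Delta$. Thus $\Omega(T_2)\le(1-1/C)\,\Omega(T_0)$.

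There are infinitely many rounds, so prices and reference prices converge to a common point $\mathbf p^\infty$ at the stated rate. Letting $T_0\to\infty$ in (D.1) gives $P_i^-(Y_i^\infty)\le p_i^\infty\le P_i^+(Y_i^\infty)$. This is (1). ∎

## Appendix E. Proof of Theorem 4

**The market.** Put $\gamma=\varrho/(1+\varrho)>1/2$. For $R>0$, let $Z>0$ solve $Z-1/Z+\log Z=2\gamma R$. Since $Z/R\to2\gamma>1$ as $R\to\infty$, we can fix $R$ with

$$e^{Z-R-4}\ge4(R+3).\tag{E.1}$$

Set $\beta_1=2(R+3)$, $\beta_2=1$, $c_i=\gamma\beta_i$, $a_1=a-\gamma R$ and $a_2=a$, where $a\ge Z$ is chosen below. Take $\mathcal P$ to satisfy (2) with $\overline p>R+3$.

Use the scaled prices $q_i=\beta_ip_i$. Once the step-sizes are small, the projection is inactive by Lemma 1(b), and OPGA reads

$$q_i^{t+1}=q_i^t+\eta^t\beta_i^2\Big(\frac1{q_i^t}-(1-d_i^t)\Big).$$

Consumers switch between two regimes:

| Regime | $(\beta_1r_1,\beta_2r_2)$ | $u_1-u_2$ |
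|---|---|---|
| I | $(R+3,\ 3)$ | $q_2-q_1$ |
| II | $(3,\ R+3)$ | $q_2-q_1-2\gamma R$ |

**Behavior within a regime.** With $\mathbf r$ fixed, the market is one without reference effects, with intercepts $a_i+c_ir_i$ and sensitivities $\beta_i$. It satisfies (2). By Theorem 3, OPGA converges to a solution of $q_i-1=e^{u_i}/Y_i$.

Every such solution has $(q_1-1)(q_2-1)<1$. So one $q_j$ is below 2, and the other satisfies $q_i-1\le e^{2\gamma R+2-q_i}$. The solutions are therefore bounded uniformly in $a$. As $a\to\infty$, their limit points satisfy

$$q_1-1=\frac1{q_2-1}=e^{u_1-u_2}.$$

This gives $(q_1,q_2)=(2,2)$ in regime I and $q_2=1+Z$ in regime II. Fix $a$ so large that every solution has $q_1,q_2<3$ in regime I and $q_2>Z$ in regime II.

**One cycle.** Hold regime II until $q_2>Z$ and all later step-sizes are at most $\min\{1/2,1/L_1,1/L_2\}$. By (E.1), $Z>R+3$.

Switch to regime I, and consider the periods until the accumulated step-size first reaches $1/2$. This sum is at most one, so $q_2\ge Z-1$ throughout. Whenever $q_1\le R+3$ in these periods, we have $u_1\ge a-R-3$ and $u_1-u_2\ge Z-R-4$. By (E.1),

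$$\frac{e^{u_1}}{1+e^{u_2}}\ge\frac12\min\{e^{u_1},e^{u_1-u_2}\}\ge2(R+3).$$

Thus $1-d_1\le1/(2(R+3))$, and $q_1$ increases by at least

$$\frac{\eta^t\beta_1^2}{2(R+3)}=2(R+3)\eta^t.$$

So $q_1$ exceeds $R+3$ at some time no later than the end of these periods. Continue regime I until $q_1,q_2<3$, and then begin the next cycle.

Every cycle is finite, and in each one both scaled prices go above $R+3$ and below $3$. The scaled reference prices take only the values $3$ and $R+3$. Hence the memory is admissible, and neither price converges. ∎

## Appendix F. Proof of Theorem 5

Let $u_i^L$ and $u_i^H$ be the lower and upper limits of $u_i^t$, and define $\mathcal Y_i$ by (5). If a firm's price converges, then its reference price has the same limit and $u^L=u^H$.

Now take a firm with $h=\limsup p^t>l=\liminf p^t$. There are arbitrarily late upward moves that end arbitrarily close to $h$. Since $\limsup r^t\le h$, Lemma 1(a,d) gives $D^-(h,h,Y^L)\ge0$. Thus $h\le P^-(Y^L)$, and symmetrically $l\ge P^+(Y^H)$. Hence $[l,h]\subseteq I^c(\mathcal Y)$ for every $c\in[c^+,c^-]$.

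Fix $c$ and $\zeta\in(0,1]$. Eventually $Y^t\in\mathcal Y^\zeta$ and $p^t,r^t\in I^c(\mathcal Y^\zeta)$. Every tail product of the $\alpha^t$ is zero, and $\delta^t\to0$. So Lemma 2 gives $[u^L,u^H]\subseteq J^c(\mathcal Y^\zeta)$. Letting $\zeta\to0$ gives $[u^L,u^H]\subseteq J^c(\mathcal Y)$.

Proposition 2 now applies with $\Delta=0$, and every price band is a point. This contradicts $h>l$, so all prices converge.

C-OPGA raises a price only when $D^-\ge0$ and lowers it only when $D^+\le0$. With vanishing step-sizes, its moves are therefore $\delta^t$-cautious with $\delta^t=\|\mathbf p^{t+1}-\mathbf p^t\|_\infty\to0$.

Suppose $D_i^->\epsilon$ at the limit. Then $p_i^\infty<\overline p$ by Lemma 1(b). Eventually the firm raises its price by at least a fixed positive multiple of $\eta_i^t$ in every period, which is impossible since $\sum_t\eta_i^t=\infty$. The case $D_i^+<-\epsilon$ is symmetric. ∎

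## Appendix G. Supporting Lemmas

Here $\theta=1$ and the firm index is omitted.

**Lemma 1.**

*(a) We have $D^-\le D^+$. The functions $D^\pm$ and $\widehat D$ are non-increasing in $p$ and $Y$, non-decreasing in $r$, and $L$-Lipschitz in $p\ge\underline p$.*

*(b) For $r\in\mathcal P$ and $Y\ge1$, we have $D^-(\underline p,r,Y)\ge0\ge D^+(\overline p,r,Y)$. The projection in (8) is inactive when $\eta\le1/L$.*

*(c) The map $p\mapsto D^\pm(p,p,Y)$ is decreasing, vanishes at $P^\pm(Y)$, and has slope at most $-1/\overline p^2$ on $\mathcal P$. For $Y\ge1$, we have $P^\pm(Y)\in\mathcal P$.*

*(d) A $\delta$-cautious upward move has $D^-(p',r,Y)\ge-\delta/\bar\eta$. A $\delta$-cautious downward move has $D^+(p',r,Y)\le\delta/\bar\eta$.*

*Proof.* The market share is non-increasing in $p$ and $Y$, non-decreasing in $r$, and $\beta^-/4$-Lipschitz in $p$. Also, $\widehat D$ is the median of $D^-$, $0$ and $D^+$. This gives (a).

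The signs in (b) follow from (2). For $\eta\le1/L$, the map $p\mapsto p+\eta\widehat D$ is non-decreasing, so these signs show that it sends $\mathcal P$ into itself. Part (c) follows from the term $1/p$, the definition of $P^\pm$, and (b).

For an upward move, $L\bar\eta\le1$ gives

$$D^-(p',r,Y)\ge\frac{p'-p-\delta}{\bar\eta}-L(p'-p)\ge-\frac\delta{\bar\eta}.$$

The downward case is symmetric. ∎

**Lemma 2 (One-step Bound on Utility).** *Let $c\in[c^+,c^-]$, and let $\mathcal Y=[Y^L,Y^H]$ with $Y^L\ge e^{-1}$. Write $I^c(\mathcal Y)=[l,h]$ and $J^c(\mathcal Y)=[V^L,V^H]$. Suppose $p,r\in[l,h]\cap\mathcal P$ and $Y\in\mathcal Y$. Let $p'$ be a $\delta$-cautious move, and let $r'=\alpha r+(1-\alpha)p$ with $\alpha\in[0,1]$. Then $u=u(p,r)$ and $u'=u(p',r')$ satisfy*

$$u'-V^H\le\max\{\alpha(u-V^H),\,C\delta\},\qquad V^L-u'\le\max\{\alpha(V^L-u),\,C\delta\}.$$

*Proof.* Since $V$ is non-decreasing in $r$,

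$$V^L\le V(h,Y^L)=a-bh\le a-bp\le a-bl=V(l,Y^H)\le V^H.$$

We prove the upper bound in three cases.

*Case 1: $r\ge p$ and $p'\ge p$.* Here

$$u'\le u(p,r')=\alpha u+(1-\alpha)(a-bp)\le\alpha u+(1-\alpha)V^H.$$

*Case 2: $r\ge p>p'$.* Here $p'<r'\le r$, so $u'=a-\beta^+p'+c^+r'$. By Lemma 1(a,d), $D^+(p',r',Y^H)\le\delta/\bar\eta$. This gives $1+e^{u'}/Y^H\le\beta^+p'+C\delta$. Therefore

$$u'+1+e^{u'}/Y^H\le a+c^+r'+C\delta\le a+ch+C\delta.$$

The left side has derivative at least one in $u'$. Comparison with (3) gives $u'\le V^H+C\delta$.

*Case 3: $r<p$.* Here $r'\le p$, so

$$u'\le u(p',p)\le a-bp+\beta^+\max\{p-p',0\}.$$

Since $l\le P^+(Y^H)$, we have $D^+(l,r,Y)\ge D^+(l,l,Y^H)\ge0$. Hence $-D^+(p,r,Y)\le L(p-l)$, and the move satisfies $\max\{p-p',0\}\le\bar\eta L(p-l)+\delta$. As $\beta^+\bar\eta L\le b$, we get

$$u'\le a-bl+\beta^+\delta\le V^H+\beta^+\delta.$$

The lower bound has three corresponding cases.

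- If $r\le p$ and $p'\le p$, then $u'\ge u(p,r')\ge\alpha u+(1-\alpha)V^L$.
- If $r\le p<p'$, then $D^-(p',r',Y^L)\ge-\delta/\bar\eta$. So $u'+1+e^{u'}/Y^L\ge a+c^-r'-C\delta\ge a+cl-C\delta$, and (3) gives $u'\ge V^L-C\delta$.
- If $r>p$, then $u'\ge a-bp-\beta^-\max\{p'-p,0\}$. Since $h\ge P^-(Y^L)$, we have $D^-(p,r,Y)\le L(h-p)$. As $\beta^-\bar\eta L=b$, we get $u'\ge a-bh-\beta^-\delta\ge V^L-\beta^-\delta$. ∎
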